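\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\bmax}{b_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}

\title{\bf The Additive Approximability of Bipartite Bounded Edge Coloring and Offline Crossbar Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the additive error that can be guaranteed in polynomial time for bounded edge coloring of bipartite multigraphs, which is the problem of scheduling a crossbar switch offline. We show that if $C^*$ is the optimal value, then achieving an error below a certain constant times $\sqrt{C^*}$ is {\sl NP}-hard. This matches a known rounding method to within a constant factor. For graphs with $n$ vertices, $m$ edges and edge multiplicity $\mu$, we give a deterministic algorithm with error $O(n\log m)$ and a randomized algorithm with error $O(\sqrt{\mu}\log^2 m)$. Reducing the exponent of either $n$ or $\mu$ is {\sl NP}-hard. The hardness results are based on Ruzsa--Szemer\'edi graphs, and they hold even if each input receives at most one packet per time step.
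\end{abstract}

\section{Introduction}

In the {\sl bounded edge coloring problem} of Turner~\cite{turner}, every edge $e$ of a graph $G$ carries a positive integer {\sl bound} $b(e)$. We must give each edge an integer color no smaller than its bound, with adjacent edges receiving different colors. Let $C^*$ be the least possible value of the largest color. A coloring whose largest color is $C^*+g$ has {\sl error} $g$.

All graphs in this paper are bipartite, with sides called {\sl inputs} and {\sl outputs}. Parallel edges are allowed and are listed individually. We write $n$ for the number of vertices, $m\geq2$ for the number of edges and $\mu$ for the largest number of edges joining one pair of vertices. An instance has {\sl unique input bounds} if no two edges at the same input have the same bound.

The problem comes from crossbar switches. An edge is a packet, its bound is the time at which it arrives, and its color is the time at which it crosses the switch. So $C^*$ is the length of the best schedule, $n$ is the number of ports, and $\mu$ is the largest number of packets sent from one input to one output. Input bounds are unique when each input receives at most one packet per step.

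Turner proved the problem {\sl NP}-complete, gave three lower bounds on $C^*$ and obtained an approximation ratio of $3/2$. In his experiments, the best algorithms came within a few colors of a lower bound. He posed the distance between this behavior and the worst-case guarantee as the main open problem. Later work on switch scheduling has relied on rounding linear programs. Jahanjou, Rajaraman and Stalfa~\cite{jrs} approximate response times using extra port capacity. Rohwedder and Schnaars~\cite{rs25} gave a rounding lemma for coflow scheduling, and extended it to general multigraphs in~\cite{rs26}. Their lemma implies an error of $O(\sqrt{C^*})$ for our problem, the best bound in terms of $C^*$ that we know of in the literature. In terms of the switch size, Rosenblum, Goemans and Tarokh~\cite{rgt} showed that a fractional schedule can be followed, even online, with a backlog of $O(n^2)$ packets per port.

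These results leave open the possibility suggested by the experiments, that one can always come within a few colors of the optimum. We rule this out, unless ${\sl P}={\sl NP}$, and find the correct exponent of the error for each of the three natural parameters. In the table, $c>0$ is an absolute constant and $\delta>0$ is arbitrary.

\begin{center}
\begin{tabular}{lll}
parameter & achievable error & {\sl NP}-hard error\\ \hline
schedule length & $O(\sqrt{C^*})$, from~\cite{rs25} & less than $c\sqrt{C^*}$\\
switch size & $O(n\log m)$ & $n^{1-\delta}\,\mathrm{polylog}\,m$\\
multiplicity & $O(\sqrt{\mu}\log^2m)$, randomized & $\mu^{1/2-\delta}\,\mathrm{polylog}\,m$
\end{tabular}
\end{center}

The obstacle to proving hardness is that bounds are one-sided. If hard instances are placed one after another in time, an edge left over from one may be used to repair any later one, so their errors need not add up. We arrange the instances along the induced matchings of a Ruzsa--Szemer\'edi graph, which makes leftover edges useless. Our main algorithm shows the converse: when $\mu$ is small, a small supply of leftover edges can repair every rounding error.

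Section 2 contains the hardness results. Section 3 defines a fractional lower bound and shows how far it can be from the optimum. Section 4 presents the algorithms.

\section{Complexity of Additive Approximation}

We reduce from three-dimensional matching. An instance has three disjoint sets of {\sl elements} $Y_1,Y_2,Y_3$ of equal size, with union $Y$, and a set of {\sl triples} $X\subseteq Y_1\times Y_2\times Y_3$. Petrank~\cite{petrank} showed that there are constants $d\geq3$ and $\epsilon>0$ for which the following two cases are {\sl NP}-hard to distinguish, when each element lies in at least one and at most $d$ triples. In a {\sl yes-instance}, some set of disjoint triples covers $Y$. In a {\sl no-instance}, every set of disjoint triples misses at least $\epsilon|Y|$ elements.

\subsection*{Timetables}

We first restate this as a timetabling problem of the kind studied in~\cite{eis}. Let $B$ be the graph on $Z=X\cup Y$ that joins each triple to its elements. There are three {\sl phases}, numbered modulo 3, and each $z\in Z$ has a {\sl demand} $r(z,p)$ in phase $p$. A triple has demand 1 in every phase. An element $y\in Y_p$ has
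\[
r(y,p)=1,\qquad r(y,p+1)=\deg_B(y)-1,\qquad r(y,p+2)=0 .
\]
So the demands of any vertex add up to its degree. A {\sl timetable} assigns phases to some of the edges of $B$. Its {\sl defect} is the sum, over all $z$ and $p$, of the absolute difference between $r(z,p)$ and the number of edges at $z$ in phase $p$.

A yes-instance has a timetable that assigns every edge and has defect zero. The edge from a triple to its element in $Y_p$ gets phase $p$ if the triple is in the cover, and phase $p+1$ otherwise.

Now take any timetable for a no-instance. Call a vertex {\sl good} if all its demands are met exactly, and {\sl bad} otherwise. There are no more bad vertices than the defect. Consider a good triple whose elements are all good. Its edges have distinct phases and its edge to $Y_p$ has phase $p$ or $p+1$. Hence this phase is either $p$ for every $p$, or $p+1$ for every $p$. Select the triples of the first kind. They are disjoint, since a good element of $Y_p$ has just one edge in phase $p$. They also cover every element that has no bad vertex within distance two. Each bad vertex is within distance two of at most $2d+1$ elements, and $|Z|\leq d|Y|$. So for a no-instance,
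\begin{equation}\label{defect}
\text{every timetable has defect at least }\epsilon_1|Z|,\qquad\text{where }\epsilon_1=\frac{\epsilon}{d(2d+1)} .
\end{equation}

\subsection*{The reduction}

A {\sl pattern} consists of two vertex sets $A$ and $A'$ of size $N$ and matchings $M_1,\ldots,M_Q$ between them, such that for $\sigma\neq\sigma'$, no edge of $M_{\sigma'}$ has both endpoints covered by $M_\sigma$. We require each matching to have $HL$ edges, for given integers $H$ and $L$, and we label its edges by the pairs $(j,k)$ with $1\leq j\leq H$ and $1\leq k\leq L$. Specific patterns are chosen later.

Let $T=3dQL$. Divide the colors $1,\ldots,T$ into $Q$ consecutive {\sl stages}. Divide each stage into three {\sl periods}, one for each phase, and each period into $L$ {\sl frames} of $d$ colors. Frame $(\sigma,p,k)$ is the $k$-th frame in period $p$ of stage $\sigma$.

A {\sl site} is a member of $(X\times A)\cup(Y\times A')$. Let $s(z,\sigma,j,k)$ be the site $(z,a)$ in which $a$ is the endpoint, on the appropriate side, of edge $(j,k)$ of $M_\sigma$. The graph $G$ has two vertices $s$ and $s'$ for each site $s$. It also has a {\sl hub} $h_{z,j}$ and a partner $h'_{z,j}$ for each $z\in Z$ and $j\leq H$. For $z\in X$, the unprimed vertices are inputs and the primed ones are outputs. For $z\in Y$, these roles are exchanged. There are three kinds of edges.
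\begin{itemize}
\item For each $\sigma,j,k$ and each edge $xy$ of $B$, a {\sl link} joins $s(x,\sigma,j,k)$ to $s(y,\sigma,j,k)$. These links form a copy $B_{\sigma,j,k}$ of $B$ that belongs to stage $\sigma$. The copies in one stage are vertex-disjoint.
\item For each frame $(\sigma,p,k)$ and each hub $h_{z,j}$, there are $r(z,p)$ {\sl requests} joining the hub to $s(z,\sigma,j,k)'$. They belong to this frame.
\item Each frame gets enough {\sl fillers} of the forms $ss'$ and $hh'$ that every vertex $s'$ and every hub $h$ meets exactly $d$ edges belonging to the frame.
\end{itemize}
In each stage, the number of links at $s$ equals the number of requests at $s'$. So $s$, $s'$ and the hubs each have $3dL$ edges per stage, and degree $T$. In particular, $G$ has maximum degree $T$ and at most $4N|Z|$ vertices.

We assign bounds at the inputs. An input that is not of the form $s$ meets no links and at most $d$ edges of each frame. We give those edges distinct bounds within their frame. At an input $s$, we list the edges of each stage with the links first, followed by the fillers in frame order, and use the colors of the stage, in order, as their bounds. There are at most $3\leq d$ links in the list. So a link has its bound in the first frame of its stage, and every other edge has its bound no later than the frame after its own. Input bounds are unique, and every edge at a hub has its bound within its own frame.

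Suppose we started from a yes-instance. Use the timetable of defect zero on every copy, placing the links of $B_{\sigma,j,k}$ that have phase $p$ in frame $(\sigma,p,k)$. Every frame now holds a graph of maximum degree $d$, which can be colored with $d$ colors by K\"onig's theorem. If we use the colors of the frame increased by $2d$, all bounds are respected. So
\begin{equation}\label{yes}
C^*\leq T+2d\qquad\text{for a yes-instance.}
\end{equation}

Next, suppose we started from a no-instance, and take a coloring with largest color $T+g$. For a site $s$ and period $\tau$, let $\alpha(s,\tau)$ be the number of links at $s$ colored in $\tau$. Let $\beta(s,\tau)$ be the number of requests at $s'$ colored in $\tau$, and let $\bar r(s,\tau)$ be the number of requests at $s'$ that belong to frames of $\tau$.

A color that appears on a link at $s$ but on no request at $s'$ is missing at $s'$, because all other edges at $s'$ meet $s$. Likewise, a color that appears on a request at $s'$ but on no link at $s$ is missing at $s$. Each of these vertices misses just $g$ colors, so $\sum_\tau|\alpha(s,\tau)-\beta(s,\tau)|\leq2g$ for each of the $N|Z|$ sites.

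If a period ends with color $t$, then each hub has $T-t$ edges with bounds above $t$, and there are only $T+g-t$ colors above $t$. So at most $g$ of the hub's requests from that period are colored after it, and none is colored before it. Each late request contributes at most 2 to $\sum_{s,\tau}|\beta-\bar r|$. There are $H|Z|$ hubs and $3Q$ periods, so
\begin{equation}\label{deviation}
\sum_{s,\tau}|\alpha(s,\tau)-\bar r(s,\tau)|\leq 2g|Z|(N+3QH).
\end{equation}

Here is where the pattern is needed. Suppose a link of stage $\sigma'$ is colored in a period $\tau$ of a different stage $\sigma$. One of its endpoints is a site $s=(z,a)$ with $a$ not covered by $M_\sigma$, so $\bar r(s,\tau)=0$. If we stop counting this link in $\alpha$, then one term on the left of~(\ref{deviation}) drops by 1 and another rises by at most 1. After doing this for all such links, the left side is the total defect of $QHL$ timetables, one for each copy of $B$. Combining this with~(\ref{defect}) gives
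\begin{equation}\label{no}
C^*\geq T+\frac{\epsilon_1\,QHL}{2(N+3QH)}\qquad\text{for a no-instance.}
\end{equation}

\subsection*{Two patterns}

The first pattern has large matchings. It uses nearly orthogonal vectors in the manner of Fischer et al.~\cite{fischer}. Let $Q$ be a power of two and let $D$ be the least power of two with $D\geq8\ln(4Q)$. Choose $v_1,\ldots,v_Q\in\{-1,1\}^D$ with $|v_\sigma\cdot v_{\sigma'}|\leq D/2$ for $\sigma\neq\sigma'$. This can be done greedily, since by Hoeffding's inequality a random vector conflicts with a given one with probability at most $2e^{-D/8}\leq1/(2Q)$.

Let $A$ and $A'$ be copies of $(\mathbb{Z}_{2D})^D$. The matching $M_\sigma$ joins $a$ to $a+v_\sigma$ whenever $a\cdot v_\sigma\in[0,D/2)$ modulo $2D$, so it has $N/4$ edges. Every vertex $a'\in A'$ that it covers has $a'\cdot v_\sigma\in[D,3D/2)$. But if it covers $a\in A$ and $\sigma'\neq\sigma$, then $(a+v_{\sigma'})\cdot v_\sigma\in[-D/2,D)$. These intervals are disjoint modulo $2D$, so we have a pattern. Take $L=Q$ and $H=N/(4Q)$, which is an integer. Then~(\ref{no}) becomes
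\begin{equation}\label{first}
C^*\geq T+\epsilon_1Q/14,\qquad\text{with }T=3dQ^2 .
\end{equation}

The second pattern has few vertices, and is that of Ruzsa and Szemer\'edi~\cite{rsz}. Behrend's construction~\cite{behrend} gives, in time polynomial in $Q$, a set $U\subseteq\{1,\ldots,Q\}$ of size $Qe^{-O(\sqrt{\log Q})}$ with no nontrivial three-term arithmetic progression. Let $A$ and $A'$ be copies of $\{1,\ldots,3Q\}$ and let $M_\sigma=\{(\sigma+u,\sigma+2u):u\in U\}$. If $\sigma'+u=\sigma+u_1$ and $\sigma'+2u=\sigma+2u_2$, then $u+u_1=2u_2$, which forces $u=u_1$ and $\sigma=\sigma'$. So this too is a pattern. With $H=1$ and $L=|U|$, inequality~(\ref{no}) becomes
\begin{equation}\label{second}
C^*\geq T+\epsilon_1|U|/12,\qquad\text{with }n\leq12|Z|Q\text{ and }\mu\leq T\leq3dQ^2 .
\end{equation}

\begin{theorem}\label{hard}
The following hold for bipartite multigraphs with unique input bounds.
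\begin{itemize}
\item[(a)] There is a constant $c>0$ such that, for every sufficiently large fixed integer $t$, it is NP-hard to distinguish $C^*\leq t$ from $C^*\geq t+c\sqrt t$, even when $\mu\leq t$.
\item[(b)] For any constants $0<\delta<1$ and $k$, it is NP-hard to find a coloring with error $O\big((n+\sqrt\mu)^{1-\delta}\log^km\big)$.
\end{itemize}
\end{theorem}

For (a), use the first pattern, with $Q$ the largest power of two for which $T+2d\leq t$. Add $t-T-2d$ to every bound, which adds the same amount to $C^*$. By~(\ref{yes}) and~(\ref{first}), the two cases are separated by $\epsilon_1Q/14-2d=\Omega(\sqrt t)$.

For (b), use the second pattern with $Q=|Z|^{\lceil1/\delta\rceil}$. The reduction takes polynomial time, and by~(\ref{yes}) and~(\ref{second}) the two cases are separated by $Q^{1-o(1)}$. We have $n+\sqrt\mu=O(Q^{1+\delta})$ and $\log m=O(\log Q)$. So the permitted error is $O(Q^{1-\delta^2}\log^kQ)$, which for large instances is small enough to tell the cases apart.

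\section{Lower Bounds}

A {\sl fractional coloring} with colors $1,\ldots,T$ gives each edge $e$ weights $x_t(e)\geq0$ that add up to 1, with $x_t(e)=0$ for $t<b(e)$. For each color $t$, the total weight at any vertex must be at most 1. The {\sl fractional bound} $\Lambda$ is the least integer $T$ for which such weights exist. Clearly $\Lambda\leq C^*$.

The fractional bound is at least as strong as each of the three bounds in~\cite{turner}. A vertex has at most $\Lambda-k+1$ edges with bounds of $k$ or more (for $k\leq\Lambda$), which gives the degree bound. Each $x_t$ is a fractional matching on the edges with bounds at most $t$, which gives the matching bound. The values $\sum_{t\leq k}x_t(e)$ define a feasible flow in the $k$-th network used by the flow bound.

We may assume that $\Lambda\leq2m^2$, so that an optimal fractional coloring can be found by linear programming. To see this, let $\bmax$ be the largest bound. If $\bmax\leq m^2+m$, then $\Lambda\leq\bmax+m\leq2m^2$. Otherwise, divide the $m^2$ colors just below $\bmax$ into $m$ intervals of length $m$. One of them, say $(t-m,t]$, contains no bound. Give the edges with smaller bounds distinct colors from this interval, remove them, and subtract $t$ from the remaining bounds. This lowers both $\Lambda$ and $C^*$ by exactly $t$, and leaves $\bmax\leq m^2$. From here on, $m$ serves only as an upper bound on the number of edges.

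The construction of section 2 shows how weak $\Lambda$ can be. Let each $Y_p$ be a copy of $\{0,1\}$ and let $X$ consist of the four triples with even sum. Any two of them intersect, so this is a no-instance with $d=3$ and $\epsilon=1/2$. However, all demands are met exactly if every edge to $Y_p$ is split equally between phases $p$ and $p+1$. Follow the proof of~(\ref{yes}), but spread the weight in each frame evenly over its $d$ shifted colors. This shows that $T\leq\Lambda\leq T+6$. Inequalities~(\ref{first}) and~(\ref{second}) now give the following.

\begin{theorem}\label{gap}
There are bipartite multigraphs with unique input bounds, $\Lambda$ arbitrarily large and $\mu\leq\Lambda$, for which $C^*-\Lambda=\Omega(\sqrt\Lambda)$. Also, for every large $Q$ there is a bipartite multigraph with unique input bounds, $n=O(Q)$ and $\mu=O(Q^2)$, for which $C^*-\Lambda\geq Qe^{-O(\sqrt{\log Q})}$.
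\end{theorem}

\section{Approximate Algorithms}

We now describe three methods for rounding a fractional coloring. None of them requires unique input bounds. Each divides the $T$ colors of the fractional coloring into $P=\lceil T/K\rceil$ {\sl blocks} of $K$ colors. Adding the weights within blocks gives a point of the {\sl block polytope}
\[
y_i(e)\geq0,\qquad \sum_iy_i(e)=1,\qquad \sum_{e\ni v}y_i(e)\leq K,\qquad y_i(e)=0\ \text{ if }b(e)>iK .
\]

The first method is that of Rohwedder and Schnaars. With time reversed, Lemma 11 of~\cite{rs25} says that if this polytope is nonempty, one can find in polynomial time an integer point satisfying its constraints with the vertex capacity $K$ raised to $K+2$. Color the blocks in order, with $K+2$ colors each, starting at color $K+1$. For $T=\Lambda$ and $K=\lceil\sqrt\Lambda\rceil$, the largest color is $\Lambda+O(\sqrt\Lambda)$. Theorems~\ref{hard}(a) and~\ref{gap} show that this is tight as a function of the schedule length. To obtain bounds in terms of $n$ or $\mu$, we must avoid wasting colors in every block.

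\subsection*{The recursive method}

Our second method fixes most of the color classes and recurses on the rest, as Karmarkar and Karp~\cite{kk} do for bin packing. Let $K=12n$. If $T\leq K$, the maximum degree is at most $K$ and we use colors $T+1,\ldots,T+K$.

Otherwise, find an extreme point of the block polytope. Its number of nonzero entries exceeds the number of edges by at most $nP$, so at most $nP$ edges are split among several blocks. Color the unsplit edges of block $i$ with colors $iK+1,\ldots,(i+1)K$. If the split edges have weight $\phi(v,i)$ at vertex $v$ in block $i$, then at least $\lceil\phi(v,i)\rceil$ of these colors are missing at $v$. {\sl Mark} that many of the missing colors, for every $v$ and $i$. The number $T'$ of marked colors satisfies
\[
T'\leq\sum_{v,i}(\phi(v,i)+1)\leq3nP\leq(T+K)/4\leq T/2 .
\]

Now uncolor all edges that have marked colors. If block $i$ has $k_i$ marked colors, this uncolors at most $k_i-\lceil\phi(v,i)\rceil$ of its edges at $v$. Together with the split edges, they have weight at most $k_i$ at $v$. Spreading this weight evenly over the block's marked colors gives a fractional coloring of all the uncolored edges, using only marked colors.

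Renumber the marked colors as $1,\ldots,T'$ and the colors above $(P+1)K$ as $T'+1,T'+2,\ldots$. Replace each bound by the number of the first such color that the edge may use, and recurse on the uncolored edges. Since $(P+1)K\leq T+2K$, each level of the recursion adds at most $2K$ to the final excess over $\Lambda$. There are $O(\log m)$ levels, which proves the following.

\begin{theorem}\label{ports}
For any bipartite multigraph, a bounded edge coloring with largest color $\Lambda+O(n\log m)$ can be found in deterministic polynomial time.
\end{theorem}

\subsection*{The smoothing method}

The third method has three steps. We first delay small fractions of the edges so that every block becomes well connected. We then round to integers, in such a way that the errors in the vertex degrees can be carried by flows. Finally, we use those flows to make every block except the last exactly regular.

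Add isolated vertices so that each side has $\nu$ vertices, where $\nu$ is a power of two and $5m\leq\nu<10m$ (isolated vertices of $G$ itself can be discarded first). For a sufficiently large absolute constant $\kappa$, let
\[
\ell=\lceil\log_2(40m^2)\rceil,\qquad K=2\lceil\kappa\sqrt\mu\,\ell\rceil,\qquad \rho=\frac{100}{\kappa\ell},\qquad P=\lceil\Lambda/K\rceil .
\]
Add a {\sl dummy} edge between every input and every output. Dummy edges may be used any number of times and are discarded at the end. The edges of $G$ are called {\sl real}.

For edge weights $w$ and a vertex set $S$, let $w[S]$ be the weight of the edges with exactly one endpoint in $S$. Let $w^+[S]$ count only those whose endpoint in $S$ is an input. Define $\partial w=\sum_e w(e)(\one_u-\one_v)$, where $u$ is the input of $e$ and $v$ is its output. If $\chi$ is the vector that is $1$ on inputs and $-1$ on outputs, then $w$ is regular of degree $k$ exactly when $\partial w=k\chi$.

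\paragraph{Smoothing.}
Take an optimal fractional coloring, and let $x_t=0$ for all integers $t$ outside $[1,\Lambda]$. For a given $t$, let $q(v)$ be 1 minus the weight at $v$. The values $q(v)$ have the same sum $R\geq\nu-m$ on both sides. Give the dummy edge $uv$ the weight $q(u)q(v)/R$, which is at most $5/(4\nu)$. Every $x_t$ is now regular of degree 1.

For $1\leq j\leq\ell$, let $W_j=2^jK$ and let $\bar x_{t,j}$ be the average of $x_{t-W_j+1},\ldots,x_t$. Let $\lambda_j=2^{-j}$ for $j<\ell$ and $\lambda_\ell=2^{1-\ell}$, so that $\sum_j\lambda_j=1$. For $1\leq i\leq P$, define
\[
w_i=\sum_{t=(i-1)K+1}^{iK}\ \sum_{j=1}^{\ell}\lambda_j\,\bar x_{t,j}.
\]
This is regular of degree $K$.

Let $\theta_t\leq1$ be the total coefficient of $x_t$ in $w_1+\cdots+w_P$. We collect the unused weight in an extra block $w_{P+1}$. It consists of $\sum_{t=1}^{PK}(1-\theta_t)x_t$, plus a copy of $w_1$ with all its weight moved to the parallel dummy edges. Scale $j$ leaves weight unused for only the last $W_j$ values of $t$. So $w_{P+1}$ is regular of some degree
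\[
K'\leq K+\sum_j\lambda_jW_j=K(\ell+2).
\]
Each real edge has total weight 1 over the $P+1$ blocks. If it has positive weight in block $i$, then its bound is at most $iK$.

For a function $f$ on the vertices, let $\En_i(f)=\sum_{e=uv}w_i(e)(f(u)-f(v))^2$. The purpose of smoothing is to ensure that for every $i$ and $f$,
\begin{equation}\label{osc}
(\max f-\min f)^2\leq\rho\,\En_i(f).
\end{equation}
Since $\En_{P+1}\geq\En_1$, we need only prove this for $i\leq P$.

Suppose first that $f$ is nonzero on at most $s$ vertices, where $1\leq s\leq\nu$. Let $j$ be the least index with $W_j\geq4s\mu$. It exists because $2^\ell\geq4\nu\mu$, and it satisfies $1/\lambda_j\leq2^j\leq2+8s\mu/K$. The real edges joining a given pair of vertices have total weight at most $\mu$ over all colors. So in $\bar x_{t,j}$, the weight between any pair is at most $\mu/W_j+5/(4\nu)\leq3/(2s)$. As $\bar x_{t,j}$ is regular of degree 1,
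\[
\sum_{e=uv}\bar x_{t,j}(e)(f(u)-f(v))^2\ \geq\ \|f\|_2^2-2\cdot\frac{3}{2s}\Big(\frac{\|f\|_1}{2}\Big)^2\ \geq\ \frac{\|f\|_2^2}{4}.
\]
Multiplying by $\lambda_j$ and summing over the block, we get
\begin{equation}\label{support}
\|f\|_2^2\leq\Big(\frac8K+\frac{32s\mu}{K^2}\Big)\En_i(f).
\end{equation}

A standard truncation argument now handles general $f$. Let its values be $f_1\geq\cdots\geq f_{2\nu}$. For $s=1,2,4,\ldots,\nu$, put $s'=\min\{2s,\nu+1\}$ and $g_s=\max\{0,\min\{f,f_s\}-f_{s'}\}$. The function $g_s$ is nonzero on at most $\min\{2s,\nu\}$ vertices and equals $f_s-f_{s'}$ on at least $s$ vertices. By~(\ref{support}),
\[
(f_s-f_{s'})^2\leq\Big(\frac{8}{Ks}+\frac{64\mu}{K^2}\Big)\En_i(g_s).
\]
On every edge, $\sum_s|g_s(u)-g_s(v)|\leq|f(u)-f(v)|$, so $\sum_s\En_i(g_s)\leq\En_i(f)$. The Cauchy--Schwarz inequality then gives
\[
(f_1-f_{\nu+1})^2\leq\Big(\frac{16}{K}+\frac{64\mu\ell}{K^2}\Big)\En_i(f)\leq\frac{24}{\kappa\ell}\,\En_i(f).
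\]
Applying this to $-f$ gives the same bound for $(f_\nu-f_{2\nu})^2$, and~(\ref{osc}) follows. The term $\mu/K^2$ in this calculation is the source of the square root in our result.

Inequality~(\ref{osc}) shows that $w_i$ is connected. Let $\Lap_i$ be its Laplacian, so that $\En_i(f)=f^{\top}\Lap_if$, and let $\Lap_i^\dagger$ be the pseudoinverse. Taking $f=\one_S$ and $f=\Lap_i^\dagger(\one_u-\one_v)$ in~(\ref{osc}), we get
\begin{equation}\label{res}
w_i[S]\geq1/\rho,\qquad(\one_u-\one_v)^{\top}\Lap_i^\dagger(\one_u-\one_v)\leq\rho
\end{equation}
for every nonempty proper vertex set $S$ and all vertices $u,v$. In other words, all cuts are large and all effective resistances are small.

\paragraph{Rounding.}
We arrange the blocks in a Fenwick tree~\cite{fenwick} with root $P+1$. The parent of block $i\leq P$ is $\min\{i+2^a,P+1\}$, where $2^a$ is the largest power of two dividing $i$. The exponent $a$ takes fewer than $\ell$ values, and it increases from a block to its parent unless the parent is the root. So each block has at most $\ell$ ancestors, counting itself. For a fixed exponent $a$, the intervals $[i,i+2^a)$ are disjoint. So for any $t\leq P$, at most $\ell$ of the blocks $1,\ldots,t$ have a parent larger than $t$.

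For an array $z=(z_i(e))$, let $\eta_i(z)$ be the sum of $\partial z_j$ over all descendants $j$ of $i$, including $i$. We will round $w$ to a nonnegative integer array $y$ that is zero wherever $w$ is zero, gives each real edge total weight 1, and satisfies
\begin{equation}\label{goal}
|\one_S^{\top}\eta_i(y-w)|\leq w_i[S]/4,\qquad|y_i^+[S]-w_i^+[S]|\leq w_i[S]/4
\end{equation}
for all $i$ and $S$. Only nonempty proper sets $S$ need to be considered. We use two published results.
\begin{itemize}
\item Given vectors $v_r$ of Euclidean norm at most 1, the Gram--Schmidt walk finds, in polynomial time, random signs $\sigma_r$ such that $\mathbb{E}\exp\langle\theta,\sum_r\sigma_rv_r\rangle\leq\exp(20\|\theta\|^2)$ for every vector $\theta$ \cite[Theorem 1.3]{bdgl}.
\item For any integer $k\geq1$, a connected weighted graph on $2\nu$ vertices has at most $(2\nu)^{2k}$ cuts of weight at most $k$ times the minimum~\cite{ks}.
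\end{itemize}

We round one binary digit at a time, as in~\cite{lsv}. Choose $p=O(\ell)$ so that $2^p$ is at least the number of entries of $w$. First round each entry up or down to a multiple of $2^{-p}$, keeping the total for each real edge equal to 1. The changes add up to at most 1 in absolute value. So they contribute at most $1\leq w_i[S]/8$ to each left side in~(\ref{goal}).

Then perform a round for each of $\gamma=2^{-p},2^{1-p},\ldots,1/2$. At the start of a round, all entries are multiples of $\gamma$. Call an entry {\sl odd} if it is an odd multiple. Each real edge has an even number of odd entries. Pair these up, and for each pair form a {\sl move}, which is an array with $1$ and $-1$ in those two positions and 0 elsewhere. Each odd entry of a dummy edge forms a move with a single 1. We choose a signed sum $\xi$ of all the moves and add $\gamma\xi$ to the current array. For any choice of signs, the entries become nonnegative multiples of $2\gamma$, zero entries remain zero, and the totals of real edges are unchanged.

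To choose the signs, we use the Euclidean norm
\[
\|z\|_*^2=\|z\|_2^2+\frac1{\rho\ell}\sum_{i=1}^{P+1}\eta_i(z)^{\top}\Lap_i^\dagger\,\eta_i(z).
\]
(Including the term $\|z\|_2^2$ to keep the signs themselves concentrated is a device used in~\cite{hssz}.) A single entry affects at most $\ell$ of the vectors $\eta_i$. So by~(\ref{res}), an array with a single 1 has norm at most $\sqrt2$, and every move has norm less than 3. Apply the Gram--Schmidt walk to the moves divided by 3. It needs only their inner products, which are rational. By Markov's inequality, any linear function $\varphi$ with $|\varphi(z)|\leq\beta\|z\|_*$ for all $z$ then satisfies
\begin{equation}\label{tail}
\Pr[\,|\varphi(\xi)|>a\,]\leq2\exp\big(-a^2/(720\beta^2)\big).
\end{equation}

Say that a round {\sl succeeds} if, for all $i$, $u$, $v$ and $S$,
\begin{equation}\label{success}
|(\one_u-\one_v)^{\top}\Lap_i^\dagger\,\eta_i(\xi)|\leq\frac18,\qquad|\xi_i^+[S]|\leq\frac{w_i[S]}{24\sqrt\gamma}.
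\end{equation}
Let $\psi=\Lap_i^\dagger\eta_i(\xi)$. The entries of $\eta_i(\xi)$ add up to zero, so $\eta_i(\xi)=\Lap_i\psi$. The first condition in~(\ref{success}) therefore gives
\[
|\one_S^{\top}\eta_i(\xi)|=\Big|\sum_{e=uv,\ u\in S,\ v\notin S}w_i(e)(\psi(u)-\psi(v))\Big|\leq w_i[S]/8 .
\]
Over all rounds, $\sum\gamma<1$ and $\sum\sqrt\gamma<3$. So as long as the rounds succeed, they add at most $w_i[S]/8$ to each left side in~(\ref{goal}), and the current array satisfies~(\ref{goal}).

Now consider a round, given that all earlier ones succeeded. For the first condition, (\ref{res}) and the Cauchy--Schwarz inequality let us take $\beta=\rho\sqrt\ell$ in~(\ref{tail}). Each choice of $i,u,v$ thus fails with probability at most $2\exp(-\Omega(\kappa^2\ell))$, and there are $2^{O(\ell)}$ choices.

For the second condition, only odd entries contribute to $\xi_i^+[S]$. Each is at least $\gamma$, so by~(\ref{goal}) there are at most $2w_i[S]/\gamma$ of them. Applying~(\ref{tail}) to their sum, with $\beta^2=2w_i[S]/\gamma$, bounds the failure probability by $2\exp(-\Omega(w_i[S]))$. We add these probabilities as in Karger's analysis of graph sampling~\cite{karger}. By~(\ref{res}), each $S$ has $k/\rho\leq w_i[S]<(k+1)/\rho$ for some integer $k\geq1$. For a given $k$, there are $2^{O(k\ell)}$ such pairs $i,S$, and each fails with probability at most $2\exp(-\Omega(\kappa k\ell))$.

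None of the implied constants depends on $\kappa$. So if $\kappa$ is large enough, all $O(\ell)$ rounds succeed with probability at least $1/2$, and the final array $y$ satisfies~(\ref{goal}).

\paragraph{Repairing and coloring.}
Let $G_i$ be the multigraph with $y_i(e)$ copies of each edge $e$. Each real edge lies in exactly one $G_i$. Write $\eta_i$ for $\eta_i(y-w)$. For each $i\leq P$, we seek a subgraph $F_i$ of $G_i$ with
\begin{equation}\label{factor}
\partial F_i=(K/2)\chi+\eta_i .
\end{equation}
The right side adds up to zero. It is an integer vector, since $K$ is even and $\partial w_j=K\chi$ for $j\leq P$. Direct the edges of $G_i$ from inputs to outputs, with unit capacities. By Gale's flow theorem~\cite{gale}, $F_i$ exists provided the sum of the right side over each set $S$ is at most $y_i^+[S]$. Regularity of $w_i$ gives $K\one_S^{\top}\chi=2w_i^+[S]-w_i[S]$. So by~(\ref{goal}),
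\[
\one_S^{\top}\big((K/2)\chi+\eta_i\big)\ \leq\ w_i^+[S]-\frac{w_i[S]}2+\frac{w_i[S]}4\ \leq\ y_i^+[S].
\]
Hence $F_i$ exists, and one maximum flow computation finds it.

Every block $i\leq P$ passes $F_i$ to its parent. Let $J_i$ be the graph that block $i$ then holds. It consists of $G_i-F_i$ and the graphs $F_j$ of its $k_i$ children, where $F_{P+1}$ is empty. By the definition of $\eta_i$, we have $\partial G_i=\partial w_i+\eta_i-\sum_j\eta_j$, with the sum taken over the children. Using~(\ref{factor}), the errors cancel, and
\[
\partial J_i=(1+k_i)(K/2)\chi\quad(i\leq P),\qquad\partial J_{P+1}=(K'+k_{P+1}K/2)\chi+\eta_{P+1}.
\]
So $J_1,\ldots,J_P$ are exactly regular. Applying~(\ref{goal}) to single vertices shows that $J_{P+1}$ has maximum degree at most $5K'/4+k_{P+1}K/2$.

Color $J_1,\ldots,J_{P+1}$ in order, starting at color $K(\ell+1)+1$ and using as many new colors for each as its maximum degree. For $t\leq P$, we have $k_1+\cdots+k_t\geq t-\ell$, so the first $t$ graphs use at least $Kt-K\ell/2$ colors. It follows that all colors of $J_{t+1}$ exceed $K(t+1)$. Its real edges come from blocks numbered at most $t+1$, so their bounds are respected. Since $k_1+\cdots+k_{P+1}=P$, the largest color is at most
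\[
K(\ell+1)+KP+5K'/4\ \leq\ \Lambda+3K(\ell+2).
\]
If some $F_i$ does not exist or this limit is exceeded, we repeat the rounding step. The expected number of attempts is at most two. This completes the proof of our last result.

\begin{theorem}\label{mult}
For any bipartite multigraph, a bounded edge coloring with largest color $\Lambda+O(\sqrt\mu\log^2m)$ exists, and a randomized algorithm finds one in expected polynomial time.
\end{theorem}

\section{Closing Remarks}

Theorems~\ref{gap}, \ref{ports} and~\ref{mult} measure what a crossbar loses by sending whole packets instead of a fluid. The loss is at most $\min\{n,\sqrt\mu\}$ time steps multiplied by $O(\log^2m)$, and it can be as large as $\min\{n,\sqrt\mu\}^{1-o(1)}$. The close agreement with the flow bound seen in Turner's experiments therefore does not extend to the worst case. On simple bipartite graphs, however, the fractional bound is always within $O(\log^2 n)$ of the optimum.

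Reversing time turns bounds into deadlines. So any deadlines up to $T$ that can be met fractionally in a bipartite multigraph can be met integrally with lateness $O(\min\{n\log m,\sqrt\mu\log^2m\})$, while lateness $\Omega(\sqrt T)$ is sometimes unavoidable. This is the rounding problem that arises in coflow scheduling~\cite{rs25}.

Several questions remain. We do not know whether the logarithmic factors are needed, and in particular whether simple bipartite graphs admit constant error. Our algorithms depend on K\"onig's theorem, and we do not know whether the square root dependence on $\mu$ extends to non-bipartite multigraphs. Finally, we have not evaluated the algorithms experimentally, and the constant $\kappa$ given by our analysis is large. It would be useful to obtain similar guarantees for the much simpler matching heuristics of~\cite{turner}.

\end{document}
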